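\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\title{The Worst Case First Hitting Time of an Optimal Set of Stubborn Agents in an Undirected Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When some agents of a network hold a fixed value and the others repeatedly average with their neighbors, the time to consensus is governed by the first hitting time of a random walk to the fixed, or stubborn, agents. We ask how small this time can always be made with $K$ stubborn agents. For the uniform random walk on a connected simple graph with $N$ nodes, we prove that any prescribed node can be extended to a set of at most $K$ nodes that is hit from every starting point in expected time at most $(\frac{4}{27}+o(1))(N/K)^3$, as $N/K\to\infty$. The constant is best possible for every $K$. If no node is prescribed, it is still best possible when $K\to\infty$. The case $K=1$ is the asymptotic form of the lollipop theorem of Brightwell and Winkler. For any irreducible reversible walk we show that $K$ stubborn agents reduce the classical spanning tree bound on hitting times by a factor $K^2$, which is also sharp. These results are existence theorems, proved with Brouwer's fixed point theorem. For the uniform walk they imply that the greedy algorithm attains the optimal worst case order, $N^4/K^3$, for the sum of the hitting times.
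\end{abstract}

\section{Introduction}\label{S:intro}
In the consensus model of DeGroot \cite{DeGroot}, each agent of a network repeatedly replaces its value by an average of the values of its neighbors. If the agents in a set $A$ are stubborn and share one value, all the others converge to it, at a speed determined by the time a random walk needs to reach $A$. Borkar, Nair and Sanketh \cite{Borkar}, Clark et al.\ \cite{Clark} and Hunt \cite{Hunt} used this connection to select stubborn sets of a given cardinality $K$.

Our starting point is the work of Hunt, which relates hitting times to the topology of the set. For the uniform walk, a vertex cover is reached in one step, and a dominating set is reached on average within a time equal to the maximum degree. For a general set, \cite{Hunt} gives a bound involving its bottleneck ratio and its uncovered edges. Bounds on the convergence rate of a given set appear in \cite{GS} and \cite{PS}. These results do not say what can be achieved with a budget far smaller than a vertex cover or a dominating set. The known guarantees for the greedy algorithm do not say so either, because they are relative to an optimum whose size is unknown.

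In this paper we determine what such a budget achieves in the worst case. For the uniform walk on any connected graph with $N$ nodes, any starting node extends to a set $A$ of at most $K$ nodes with
\[
\max_i\mathbb{E}_i[T_A]\le\Big(\frac{4}{27}+o(1)\Big)\Big(\frac NK\Big)^3\qquad\text{as } N/K\to\infty,
\]
uniformly in $K$, and the constant cannot be lowered (Theorem \ref{T:main} and Proposition \ref{P:lower}). We also prove two sharp bounds of order $K^{-2}$ with no error term. One holds for every irreducible reversible walk, and the other is suited to the uniform walk on sparse graphs (Theorem \ref{T:quad}).

The closest earlier result is the theorem of Brightwell and Winkler \cite{BW}. It states that the hitting time of a single node is maximized by a lollipop, that is, a clique with a path attached, where it equals $(\frac4{27}+o(1))N^3$. Feige \cite{Feige} obtained the same constant for the cover time, and Aghazadeh \cite{Agh} recently identified the exact maximizer. The corresponding problem for the relaxation time was solved by Aksoy et al.\ \cite{ACTT}. The cubic scale in $N/K$ is suggested by two other results. Barnes and Feige \cite{BF} showed that a walk visits $n$ distinct nodes in expected time $O(n^3)$. This bounds, up to a constant, the mean time to hit a random set from a fixed start, but it gives neither the constant nor one set that works for all starts. Lyons and Oveis Gharan \cite{LOG} showed that the $k$th eigenvalue of the walk is at most $1-\Omega(k^3/N^3)$ for $k\ge2$. Such an estimate is necessary for a fast set to exist, but it does not produce one.

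When hitting time is replaced by distance, the problem is solved by cutting a spanning tree into pieces and ignoring the other edges (Meir and Moon \cite{MM}). Reduction to trees also works for eigenvalues \cite{Friedman}, \cite{Friedlander}. It fails for the largest hitting time, because an extra edge lets one piece slow down another (see section \ref{S:setting}). We therefore let the cut points depend on the hitting times that they themselves create. In section \ref{S:cuts} a fixed point argument shows that if no set is fast, then some cut of the tree has many slow pieces \emph{simultaneously}. In section \ref{S:bounds} an energy identity shows that this requires many nodes. The topological step follows the method of Tardos \cite{Tardos}, Kaiser \cite{Kaiser} and, for trees, Berger \cite{Berger}, who used it to bound transversal numbers.

\section{Notation}
Throughout, $\G=(V,\E)$ is a connected simple undirected graph with $N\ge2$ nodes. A random walk on $\G$ has a transition matrix $P$ in which, for $i\ne j$, $P(i,j)>0$ exactly when $ij\in\E$. The walk is always assumed reversible, with stationary distribution $\pi$. For an edge $ij$ we put $Q(ij)=\pi(i)P(i,j)$. The \emph{uniform} walk has $P(i,j)=1/\deg(i)$ on edges, so that $\pi(i)=\deg(i)/(2|\E|)$ and $Q=1/(2|\E|)$. Standard facts about these walks can be found in \cite{LP}.

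The first hitting time of a nonempty set $A$ is $T_A=\min\{t\ge0:X_t\in A\}$. We write
\[
H(A)=\max_i\mathbb{E}_i[T_A],\qquad F(A)=\sum_i\mathbb{E}_i[T_A].
\]

The letter $\T$ denotes a spanning tree of $\G$ rooted at a node $o$. The \emph{root path} of a node is its path to $o$ in $\T$, and the root is thought of as the highest node. A \emph{subtree} is any connected subgraph of $\T$. An edge \emph{meets} a set if it has an endpoint there. For a function $f$ on $V$ and an edge $e=ij$, we put $\nabla_ef=|f(i)-f(j)|$. The function equal to $f$ on $W$ and to $0$ elsewhere is $f^W$. Constants in $O(\cdot)$ are absolute.

\section{Problem Setting}\label{S:setting}
Suppose the stubborn agents share a value and every other agent starts within $1$ of it. The error at $i$ after $t$ steps is at most $\mathbb{P}_i(T_A>t)$, with equality for the worst initial values. Thus $H(A)$ is the largest total error an agent can accumulate. It also controls the other usual objectives. Clearly $F(A)\le N H(A)$. If $P_A$ is $P$ with the rows and columns of $A$ removed, the vector $h$ of expected hitting times satisfies $P_Ah=h-\mathbf 1\le(1-1/H(A))h$. Hence the leading eigenvalue of $P_A$ is at most $1-1/H(A)$.

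As in \cite{Hunt}, we build sets by extending a starter, here a single node $o$. For $1\le K\le N$ define
\[
H_K(o)=\min\{H(A):o\in A,\ |A|\le K\},\qquad H_K=\min_oH_K(o).
\]
The problem is to determine how large these quantities can be. We begin with the slow examples.

\begin{proposition}\label{P:lower}
For the uniform walk, as $N/K\to\infty$, each of the following holds on some connected graph with $N$ nodes (in the first case for some node $o$):
\[
H_K(o)\ge\Big(\frac4{27}-o(1)\Big)\frac{N^3}{K^3},\qquad
H_K\ge\Big(\frac4{27}-o(1)\Big)\frac{N^3}{(K+1)^3},
\]
\[
\min_{|A|\le K}F(A)\ge\Big(\frac1{162}-o(1)\Big)\frac{N^4}{K^3}.
\]
\end{proposition}
\textbf{Proof:} Attach $M$ arms to $o$, each with $m=\lfloor(N-1)/M\rfloor$ nodes, and make any remaining nodes leaves at $o$. An arm is a clique on $a=\lceil2m/3\rceil$ nodes, joined to $o$ by a path through $m-a$ further nodes. The expected time to cross a bridge equals the sum of the degrees on the starting side. So the time from a clique to $o$ is at least $a(a-1)(m-a)=(\frac4{27}-o(1))m^3$.

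If $M=K$, a set of $K$ nodes containing $o$ misses an arm. If $M=K+1$, every set of $K$ nodes does. If $M=2K$, every such set misses $K$ arms, and we sum over their cliques. $\Box$

\medskip\noindent
\textbf{REMARK:} Take two arms and $A=\{o\}$, and add one edge from the first clique to the middle of the second path. In electrical terms each clique injects a unit current and each path has unit resistance. The junction has potential $2/3$ and the second clique has potential $7/6$. The new edge therefore \emph{increases} $H(A)$ by a factor tending to $7/6$. This is why cutting a spanning tree into pieces of size $N/K$ does not prove a matching upper bound.

\section{Slow Networks and Cuts of a Spanning Tree}\label{S:cuts}
\subsection{A fixed point lemma}
In this section $\T$ and its subtrees are regarded as compact metric spaces with edges of length $1$. A \emph{configuration} is a multiset $z$ of $k\ge0$ points of $\T$, called tokens. The distance between two configurations is the least total displacement that carries one to the other. The next lemma is a Knaster--Kuratowski--Mazurkiewicz theorem for trees, of the kind introduced by Berger \cite{Berger}. We claim no novelty for it, and we prove the form that we need.

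\begin{lemma}\label{L:kkm}
Let $U_v$, $v\in V$, be open sets that cover the space of configurations. Suppose that no configuration in $U_v$ has a token at $v$. Then there are a configuration $z$ and nodes $v_0,\dots,v_k$ in distinct components of $\T\setminus z$ such that $z\in U_{v_j}$ for all $j$.
\end{lemma}
\textbf{Proof:} For a probability vector $w$ on $V$, let $\mu$ be the measure $(k+\frac12)w+\frac1{4N}\cdot\text{length}$ on $\T$. Its total mass lies between $k$ and $k+1$. Let $\T_x$ be the set of points whose path to $o$ contains $x$, and put $g(x)=\lfloor\mu(\T_x)\rfloor$.

Place one token at each interior point $x$ of an edge where $\mu(\T_x)$ is an integer. At each node $v$ place $g(v)-\sum_eg_e$ tokens, where $e$ runs over the edges from the children of $v$ and $g_e$ is the limit of $g$ at $v$ along $e$. This number is nonnegative because the floor function is superadditive. By induction from the leaves, every $\T_x$ holds exactly $g(x)$ tokens. We obtain a configuration $z(w)$ of $k$ tokens.

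The map $w\mapsto z(w)$ is continuous. Indeed, given $w$, we can divide $\T$ into arbitrarily small parts at finitely many interior points $x$ of edges where $\mu(\T_x)$ is not an integer. The values $g(x)$ at these points are constant near $w$, and therefore so is the number of tokens in each part.

Let $W$ be a component of $\T\setminus z(w)$ and let $x\in W$. Then $\T_x\setminus W$ is a disjoint union of sets $\T_{x_j}$, and these hold all the tokens of $\T_x$. Hence
\[
\mu(W\cap\T_x)<g(x)+1-\sum_jg(x_j)=1 .
\]
Since $W$ is an increasing union of such sets, $\mu(W)\le1$, and so $w(W)\le1/(k+\frac12)$.

Take a continuous partition of unity $\psi=(\psi_v)$ with $\psi_v>0$ only on $U_v$. By Brouwer's theorem there is a $w$ with $w=\psi(z(w))$. Every node $v$ in the support of $w$ has $z(w)\in U_v$ and so carries no token. Since $k$ components have total weight less than $1$, the support meets at least $k+1$ components. $\Box$

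\subsection{Cuts with many slow cells}
A \emph{cut} is a pair $(Z,Y)$, where $Z$ is a set of nodes containing $o$ and $Y$ is a set of edges of $\T$. Its \emph{cells} are the components left when $Z$ and $Y$ are deleted from $\T$. Run the walk on the whole graph $\G$, and stop it when it is in $Z$ or has just crossed an edge of $Y$. Let $u(i)$ be the expected duration from $i$. Then $u=0$ on $Z$ and $u\ge1$ elsewhere.

\begin{proposition}\label{P:cut}
Let $o\in A_0\subseteq V$, $k\ge0$ and $\tau>0$. Suppose that $H(A_0\cup A)>\tau$ whenever $|A|\le k$. Let $\B$ be a family of subtrees, possibly empty, that does not have $k+1$ pairwise disjoint members. Then there are a cut with $A_0\subseteq Z$ and $|Y|\le k$, and disjoint sets $V_0,\dots,V_k$, each a union of cells and nodes of $Z$, such that
\begin{itemize}
\item[(i)] no cell contains a member of $\B$;
\item[(ii)] each $V_j$ contains a node with $u>\tau$ or a member of $\B$.
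\end{itemize}
\end{proposition}
\textbf{Proof:} Given a configuration $z$, put $\kappa_i=1$ for $i\in A_0$, and $\kappa_i=\min\{1,(2-4\,\mathrm{dist}(i,z))_+\}$ otherwise. Stop the walk with probability $\kappa_i$ at each visit to $i$. Also stop it after it crosses an edge with a token in its interior. The expected duration $u_z$ is the unique solution of
\[
u_z(i)=(1-\kappa_i)\Big(1+\sum_jP(i,j)\chi_{ij}u_z(j)\Big),
\]
where $\chi_{ij}=0$ on edges with an interior token and $\chi_{ij}=1$ otherwise.

The function $u_z$ is continuous in $z$. Near a given configuration, $\chi$ can change only on an edge with a token at an endpoint. At that endpoint $\kappa=1$ throughout a neighborhood, so the value of $\chi$ on the edge does not affect the solution.

Moving each token to a nearest node gives a set $A$ with $|A|\le k$. The walk cannot stop before it visits $A_0\cup A$. Hence $\max u_z>\tau$ for every $z$.

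Let $U_v$ be the set of configurations $z$ for which one of the following holds:
\begin{itemize}
\item[(a)] $u_z(v)>\tau$, and every member of $\B$ is at distance less than $1/4$ from $z$;
\item[(b)] $v$ lies in a member of $\B$ that contains no token.
\end{itemize}
These sets are open, and neither condition allows a token at $v$. They cover all configurations, since (a) holds for some $v$ whenever every member of $\B$ contains a token. Take $z$ and $v_0,\dots,v_k$ from Lemma \ref{L:kkm}. If every $v_j$ satisfied (b), then $\B$ would have $k+1$ disjoint members. So some $v_j$ satisfies (a), and every member of $\B$ is at distance less than $1/4$ from $z$.

Let $Z=\{i:\kappa_i=1\}$, and let $Y$ be the set of edges with an interior token. Every member of $\B$ contains a node of $Z$ or an edge of $Y$, which gives (i). Let $V_j$ be the set of nodes in the component of $\T\setminus z$ that contains $v_j$. Cells contain no tokens, so $V_j$ is a union of cells and nodes of $Z$. Finally $u\ge u_z$, which gives (ii). $\Box$

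\medskip
We shall use a cut through the following identity. Multiply the first step equation for $u(i)$ by $\pi(i)y(i)$, where $y$ is any function vanishing on $Z$, and sum over $i$. This gives
\begin{multline}\label{E:energy}
\sum_{ij\in\E\setminus Y}Q(ij)\big(u(i)-u(j)\big)\big(y(i)-y(j)\big)\\
+\sum_{ij\in Y}Q(ij)\big(u(i)y(i)+u(j)y(j)\big)=\sum_i\pi(i)y(i).
\end{multline}
When $y$ is a nondecreasing function of $u$, every term on the left is nonnegative. The terms belonging to the edges of $\T$ then add up to
\[
\sum_W\sum_{e\in\T}Q(e)\,\nabla_eu^W\,\nabla_ey^W,
\]
where $W$ runs over the cells.

\section{Upper bounds for the optimal hitting time}\label{S:bounds}
\subsection{Upper bounds for reversible walks and for sparse graphs}
\begin{theorem}\label{T:quad}
Let $o\in V$ and $1\le K\le N$.
\begin{itemize}
\item[(a)] For every reversible walk on $\G$ and every spanning tree $\T$,
\[
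H_K(o)\le\frac{\mathcal R}{K^2},\qquad\text{where }\mathcal R=\sum_{e\in\T}\frac1{Q(e)}.
\]
\item[(b)] For the uniform walk, $H_K(o)\le(N-1)(2|\E|-N+1)/K^2$.
\end{itemize}
\end{theorem}
\textbf{Proof:} Suppose $0<\tau<H_K(o)$. Apply Proposition \ref{P:cut} with $A_0=\{o\}$, $k=K-1$ and $\B$ empty. We obtain $K$ distinct cells $W_j$, each containing a node with $u>\tau$. Let $\Gamma_j$ be the root path of that node, followed until it first leaves $W_j$. These paths share no edge, because the lower end of each edge of $\Gamma_j$ is in $W_j$.

(a) Take $y=\min\{1,u/\tau\}$ in (\ref{E:energy}), and let $\mathcal R_j=\sum_{e\in\Gamma_j}1/Q(e)$. Along $\Gamma_j$ the function $y^{W_j}$ goes from $1$ to $0$. Two applications of the Cauchy--Schwarz inequality give
\[
1\ge\tau\sum_j\sum_{e\in\Gamma_j}Q(e)(\nabla_ey^{W_j})^2\ge\tau\sum_j\frac1{\mathcal R_j}\ge\frac{\tau K^2}{\mathcal R}.
\]

(b) Fix $\theta>1$, and put $q=\theta|\E|/K$, $\ell=\theta(N-1)/K$ and $\tau=\ell(2q-\ell)$. Suppose $H_K(o)>\tau$. Let $g(x)=\sqrt{q^2-\min\{x,\tau\}}$ and $y=q-g(u)$, so that $0\le y\le\ell$. Multiply (\ref{E:energy}) by $2|\E|$ and move its right side, which is now $\sum_{ij\in\E}(y(i)+y(j))$, to the left. The contributions of the edges then sum to zero.

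An edge outside the paths contributes at least $-2\ell$. For an edge of $\Gamma_j$, let $a$ and $b$ be the values of $g(u^{W_j})$ at its upper and lower ends. If the edge is in $Y$, its upper end $i$ contributes $(u(i)-1)y(i)\ge0$, which we discard. In every case the edge contributes at least
\[
(a^2-b^2)(a-b)-(2q-a-b)=(a+b)\big((a-b)^2+1\big)-2q\ge2(a^2-b^2)-2q .
\]
Along each path the quantities $a^2-b^2$ sum to $\tau$, and the paths have at most $N-1$ edges in all. Hence
\[
0\ge K\tau-(q-\ell)(N-1)-\ell|\E|=K\tau(1-1/\theta),
\]
a contradiction. Thus $H_K(o)\le\tau$, and we let $\theta\to1$. $\Box$

\medskip\noindent
\textbf{REMARK:} For $K=1$, (a) is the spanning tree bound of Aleliunas et al.\ \cite{AKLLR}. Both parts are sharp for every $K$. Equality holds in (b) for $K$ equal paths joined at $o$. For (a), take a star whose center $o$ moves to one of $K$ leaves uniformly, and whose leaves move to $o$ with probability $\alpha$ and otherwise stay put. Then $H_K(o)=1/\alpha$, while the bound is $1+1/\alpha$.

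\subsection{Upper bound for general graphs}
\begin{theorem}\label{T:main}
There is an absolute constant $\gamma$ such that, for the uniform walk on any connected simple graph, any node $o$ and any $1\le K\le N$,
\[
H_K(o)\le\frac4{27}\Big(\frac NK\Big)^3\Big(1+\gamma\Big(\frac KN\Big)^{1/8}\Big).
\]
\end{theorem}

The proof occupies this and the next two subsections. Let $n$ be a sufficiently large integer, to be chosen slightly larger than $N/K$, and put
\[
\nu=N/n,\qquad\eps=n^{-1/7},\qquad p=n^{-9/8},\qquad\rho=13\eps^{-2}.
\]
We first choose a spanning tree in which the dense parts of $\G$ behave like single nodes.

\begin{lemma}\label{L:tree}
There are a spanning tree $\T$, a set $A_1$ with $|A_1|\le3pN$, and disjoint subtrees $C$, called clusters, with the following properties. Each cluster has more than $\eps n$ nodes, diameter at most $\rho$, and a designated node $c$, its center. Moreover:
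\begin{itemize}
\item[(i)] every node $i\notin A_1$ with $\deg(i)>n/\eps$ has at least $p\deg(i)/2$ neighbors in $A_1$;
\item[(ii)] every $y:V\to[0,1]$ that vanishes on $A_1$ satisfies
\[
\sum_{i:\,\deg(i)\le n/\eps}\deg(i)y(i)\le\sum_C|C|^2y(c)+4\eps n^3\sum_{e\in\T}(\nabla_ey)^2+2\eps nN .
\]
\end{itemize}
\end{lemma}
\textbf{Proof:} Put each node in $A_1$ independently with probability $p$, and then add the nodes at which (i) fails. By Chernoff's bound a given node fails with probability at most $e^{-pn/(8\eps)}\le p$. So (i) can be achieved with at most $2pN$ nodes. It remains true when $A_1$ is enlarged.

Call a node \emph{high} if its degree is at least $\eps n$. Let $\G'$ consist of the edges with a high endpoint, together with their endpoints. Choose a maximal set $X$ of high nodes with pairwise disjoint closed neighborhoods. Every node of $\G'$ is within distance $3$ of $X$ in $\G'$. A breadth first search from $X$ therefore partitions the nodes of $\G'$ into trees, which we call balls. Each ball has diameter at most $6$ and more than $\eps n$ nodes. Extend the balls to a spanning tree of each component of $\G'$, and then to a spanning tree $\T$ of $\G$.

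The clusters are the trees of the components of $\G'$ with at most $n/\eps$ nodes, and their centers are arbitrary. A cluster contains fewer than $\eps^{-2}$ balls, so its diameter is at most $7\eps^{-2}$. Every node $i$ of a cluster $C$ has degree at most $|C|$: either all its neighbors are in $C$, or its degree is below $\eps n$. For such a node put $i^*=c$.

Root the tree of each larger component. Repeatedly take a lowest node with more than $n/\eps$ remaining descendants (itself included), call it a separator, and discard those descendants. Add the separators to $A_1$. There are at most $\eps N/n\le pN$ of them, and deleting them leaves pieces of at most $n/\eps$ nodes. For $i$ in such a component, let $i^*$ be a nearest separator in its tree, at distance $d$. The first $d-6$ nodes on the path from $i$ to $i^*$ lie in balls that contain no separator, and these balls belong to the piece of $i$. Hence $(d-6)/7\le\eps^{-2}$, so $d\le\rho$.

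The nodes outside $\G'$ contribute at most $\eps nN$ to the left side of (ii). For the others use
\[
y(i)\le y(i^*)+\eps^2+\frac{(y(i)-y(i^*))^2}{4\eps^2}.
\]
The first two terms contribute at most $\sum_C|C|^2y(c)+\eps nN$. The paths from $i$ to $i^*$ have length at most $\rho$, and each edge lies on at most $n/\eps$ of them. By the Cauchy--Schwarz inequality, the third term contributes at most $\sum_{e\in\T}(\nabla_ey)^2$ times $\rho(n/\eps)^2/(4\eps^2)\le4\eps n^3$. $\Box$

\subsection{The cost of a cell}\label{S:cost}
Root this tree at $o$, and give each center the weight $s_c=|C|/n$. A center is an \emph{atom} if $s_c>4/9$, and a \emph{large} atom if $s_c>5/9$. A large atom at the end of a long path can slow down other cells through edges outside $\T$. We make such atoms stubborn in advance and charge them to their paths.

Initially all atoms are \emph{active}. Put $\ell_c=(n-|C|)_+$. An active large atom $c$ may be \emph{selected} if its root path has at least $\ell_c$ edges and none of the first $\ell_c$ of them lies on the root path of another active atom. It then ceases to be active, and these $\ell_c$ edges form its \emph{reserved path}. Select atoms one at a time for as long as possible, and let $A_2$ be the set of selected atoms. From now on, active means active at the end of this process. An edge on no reserved path is \emph{free}.

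Let $R$ be the subtree formed by $o$ and the root paths of the active atoms. For an active atom $c$, let $\hat c$ be the first node of its root path, possibly $c$ itself, that equals $o$ or lies on the root path of another active atom. The selection rule has two immediate consequences.
\begin{itemize}
\item[(P1)] The reserved paths have at most $4n/9$ edges each. They share no edge with one another or with $R$.
\item[(P2)] An active large atom $c$ has $s_c<1$, and its distance from $\hat c$ is at most $n(1-s_c)$.
\end{itemize}

Let $\Sk$ be a subtree containing $o$ and all the atoms. Let $W$ be a subtree of $\Sk$ that avoids $o$ and $A_2$. Let $f$ be a function from the nodes of $\Sk$ to $[0,1]$ that vanishes outside $W$. Define
\[
\cost(W)=\sum_{e\in\Sk\text{ meeting }W}\Big(\frac n3(\nabla_ef)^2+\frac{\mathbf 1[e\text{ free}]}{n}\Big)+\sum_{\text{active }c\in W}\Big(s_c-\frac94s_c^2f(c)\Big).
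\]
For any set of nodes $U$, let $\omega(U)$ be the sum of $\min\{s_c,5/9\}$ over the active atoms in $U$.

\begin{lemma}\label{L:cost}
If $\omega(W)<1$, then $\cost(W)\ge\omega(W)$. If in addition $\max f=1$, then $\cost(W)\ge1$.
\end{lemma}
\textbf{Proof:} Put $\sigma=2/\sqrt3$, and note that $\sigma>31/27>41/36$. For any multiplier $J\ge0$, the term of an edge $e$ is at least
\begin{equation}\label{E:mult}
\sigma J\,\nabla_ef-\frac{J^2-\mathbf 1[e\text{ free}]}{n}.
\end{equation}
We apply this along paths that start in $W$, and we always stop a path when it first leaves $W$. All its edges then meet $W$, and the sum of $\nabla_ef$ along it is at least the drop in $f$. In particular, a path of free edges from $x\in W$ toward a node outside $W$ contributes at least $\sigma f(x)$.

\medskip\noindent
\emph{Step 1.} Let $\eta=\max_Rf$, and let $\cost_R$ be the part of the cost that comes from the atoms and the edges of $R$. We show that
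\begin{equation}\label{E:step1}
\cost_R\ge\max\{\omega(W),\eta\}.
\end{equation}
Let $s=\sum s_c$ and $m=\frac94\sum s_c^2$, both summed over the active atoms in $W$. The atoms contribute at least $s-m\eta$. This settles the case $\eta=0$. Otherwise choose $x\in W\cap R$ with $f(x)=\eta$.

Suppose first that $W$ contains no large atom. Then $s=\omega(W)<1$, there are at most two atoms, and $\sum(s_c-\frac49)\le\frac19$. Therefore
\[
m-s=\sum\tfrac94s_c\big(s_c-\tfrac49\big)\le\tfrac5{36}.
\]
The root path of $x$ gives $\cost_R\ge s+(\sigma-m)\eta\ge s+(1-s)\eta$, which implies (\ref{E:step1}).

Now suppose that $W$ contains a large atom $c$. Since $\omega(W)<1$, it is the only atom in $W$. We claim that for every $J\in[1,2]$ the edges of $R$ contribute at least
\[
\sigma J\eta-(J^2-1)(1-s).
\]
If a node $v\in W$ lies on the root path of another active atom $c'$, the paths from $v$ toward $c'$ and toward $o$ together contribute at least $2\sigma f(v)$. This proves the claim when $x$ is such a node. Otherwise $x$ lies between $c$ and $\hat c$. Use the multiplier $J$ on the path from $x$ toward $\hat c$, which has at most $n(1-s)$ edges by (P2). If this path leaves $W$, the claim follows. If it does not, then $\hat c\in W$, and we add the two paths from $v=\hat c$. They share no edge with the first path, and they contribute at least $2\sigma f(\hat c)\ge\sigma Jf(\hat c)$. This proves the claim. Consequently
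\begin{equation}\label{E:large}
\cost_R\ge1-(1-s)J^2+(\sigma J-m)\eta\qquad(1\le J\le2).
\end{equation}

Take $J=\max\{1,m/\sigma\}$. The right side of (\ref{E:large}) is then at least $s$ or at least $1-\frac{243}{64}s^4(1-s)$. Both exceed $5/9=\omega(W)$, because $s^4(1-s)\le256/3125$.

It remains to compare $\cost_R$ with $\eta$. If $s\le3/4$, take $J=(1+m)/\sigma$, which lies in $[1,2]$. With $\xi=3s/2$, (\ref{E:large}) gives
\[
\cost_R-\eta\ge1-\tfrac14(3-2\xi)(1+\xi^2)^2=\tfrac14(\xi-1)^2(2\xi^3+\xi^2+4\xi+1)\ge0 .
\]
If $s\ge3/4$, take $J=2$, which gives
\[
\cost_R-\eta\ge4s-3+\big(2\sigma-1-\tfrac94s^2\big)\eta .
\]
The right side is linear in $\eta$ and nonnegative at $\eta=0$. At $\eta=1$ it is concave in $s$, with the positive values $2\sigma-\frac{145}{64}$ at $s=3/4$ and $2\sigma-\frac94$ at $s=1$. This proves (\ref{E:step1}), and with it the first assertion of the lemma.

\medskip\noindent
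\emph{Step 2.} Suppose $f(x_0)=1$. If $x_0\in R$, then (\ref{E:step1}) applies with $\eta=1$. Otherwise let $\Gamma$ be the root path of $x_0$ up to the first node $x'$ that is in $R$ or outside $W$. Then $f(x')\le\eta$. By (\ref{E:step1}), it suffices to show that the edges outside $R$ contribute at least $1-f(x')$.

Let $\Lambda_1,\dots,\Lambda_r$ be the reserved paths that share an edge with $\Gamma$, in the order in which $\Gamma$ meets them. Let $x_j$ be the lowest node of the subpath shared with $\Lambda_j$, and put $x_{r+1}=x'$. For $0\le j\le r$, use the multiplier $2^{-j}$ on $\Gamma$ between $x_j$ and $x_{j+1}$. For $j\ge1$, use it also on $\Lambda_j$ from $x_j$ down toward its selected atom, which is outside $W$.

By (P1) no edge is used twice and none is in $R$. The reserved edges with multiplier $2^{-j}$ all belong to $\Lambda_j$, and none has multiplier $1$. By (\ref{E:mult}), the total contribution is at least
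\begin{multline*}
\sigma\sum_{j=0}^r2^{-j}\big(f(x_j)-f(x_{j+1})\big)+\sigma\sum_{j=1}^r2^{-j}f(x_j)-\frac49\sum_{j=1}^r4^{-j}\\
=\sigma\big(1-2^{-r}f(x')\big)-\frac4{27}(1-4^{-r}).
\end{multline*}
For $r=0$ this is $\sigma(1-f(x'))$. For $r\ge1$ it is at least $\sigma-\frac4{27}-\frac\sigma2f(x')$. In both cases it is at least $1-f(x')$. $\Box$

\medskip\noindent
\textbf{REMARK:} The double root $\xi=1$ in Step 1 corresponds to a clique on $2n/3$ nodes with a path of length $n/3$, which is the extremal lollipop.

\subsection{Proof of Theorem \ref{T:main}}
Assume first that $N/K$ is large. Put
\[
n=\Big\lceil\frac NK\Big(1+\gamma_1\Big(\frac KN\Big)^{1/8}\Big)\Big\rceil,\qquad k=K-1-|A_1|-|A_2|,
\]
where $\gamma_1$ is a large absolute constant. Then $(1+\gamma_1n^{-1/8})\nu\le K\le2\nu$ and $|A_1|\le3n^{-1/8}\nu$. The implied constants below do not depend on $\gamma_1$. We may therefore choose $\gamma_1$ so that the inequality
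\begin{equation}\label{E:false}
k+1+|A_2|\le(1+O(\eps))\nu
\end{equation}
is false wherever it arises.

We need a count of nodes. Let $\Sk$ consist of $o$, the root paths of all the atoms, and the root paths of at most $K$ other nodes. There are at most $\nu/\eps$ clusters, and so at most $3\nu/\eps$ of these paths. Add the paths one at a time, each up to the point where it joins the earlier ones. A visit to a cluster adds at most $\rho+1$ of its nodes. A path that enters a previously visited cluster ends there, because every root path through a cluster contains its top node. So there are at most $4\nu/\eps$ visits, and $\Sk$ shares only $O(\eps^{-3}\nu)=O(\eps N)$ nodes with the clusters. Hence the number of edges of $\Sk$ plus $\sum_C|C|$ is at most $(1+O(\eps))N$.

Let $L$ be the number of free edges of $\Sk$. Since $s_c+\ell_c/n\ge1$ for each selected atom, we obtain
\begin{equation}\label{E:count}
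|A_2|+\frac Ln+\sum_{c\notin A_2}s_c\le(1+O(\eps))\nu ,
\end{equation}
where the sum is over all centers that were not selected.

Let $\B$ be the family of subtrees $B$ with $\omega(B)\ge1$. If $k$ were negative, or if $\B$ had $k+1$ disjoint members, then (\ref{E:count}) would imply (\ref{E:false}). So neither happens. Put
\[
t=\Big(\frac4{27}+4\eps\Big)n^3,\qquad\tau=t+\frac2p,
\]
and suppose that $H_K(o)>\tau$. Then Proposition \ref{P:cut} applies with $A_0=\{o\}\cup A_1\cup A_2$. For the resulting cut define
\[
y=\min\Big\{1,\frac{(u-2/p)_+}{t}\Big\},\qquad\mathcal D=\sum_W\sum_{e\in\T}(\nabla_ey^W)^2\ge\sum_{e\in\T}(\nabla_ey)^2 .
\]
We have $\nabla_eu\,\nabla_ey\ge t(\nabla_ey)^2$ and $u(i)y(i)\ge ty(i)^2+\frac2py(i)$. Multiply (\ref{E:energy}) by $2|\E|$. Each edge from a node $i$ to $A_1$ contributes $u(i)y(i)$ to the left side, whether or not it is in $Y$. By Lemma \ref{L:tree}(i), the resulting terms $\frac2py(i)$ cancel the nodes of degree greater than $n/\eps$ on the right side. Hence
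\[
t\mathcal D\le\sum_{i:\,\deg(i)\le n/\eps}\deg(i)y(i).
\]
Applying Lemma \ref{L:tree}(ii) and multiplying by $9/(4n^2)$ gives
\begin{equation}\label{E:balance}
\frac n3\mathcal D\le\frac94\sum_cs_c^2y(c)+O(\eps\nu).
\end{equation}

From each $V_j$ that has a node with $u>\tau$, choose one such node. There $y=1$. Use these as the additional nodes in the definition of $\Sk$. By Proposition \ref{P:cut}(i), every cell $W$ has $\omega(W)<1$. Give $W$ the cost of the subtree $W\cap\Sk$ with $f=y^W$, or cost $0$ if this intersection is empty. Give each active atom in $Z$ the cost $s_c$.

By Lemma \ref{L:cost} all these costs are nonnegative, and a cell containing a chosen node costs at least $1$. If $V_j$ has no chosen node, then it contains a member of $\B$, and its total cost is at least $\omega(V_j)\ge1$. So the costs add up to at least $k+1$. Only the edges of $Y$ meet two cells, and therefore
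\[
k+1\le\frac n3\mathcal D+\frac{L+k}n+\sum_{\text{active }c}\Big(s_c-\frac94s_c^2y(c)\Big).
\]
A center that is not an atom has $s_c-\frac94s_c^2y(c)\ge0$, so it may be added to the last sum. A selected atom has $y(c)=0$. Thus (\ref{E:balance}) yields
\[
k+1\le\frac Ln+\sum_{c\notin A_2}s_c+O(\eps\nu).
\]
Together with (\ref{E:count}) this gives (\ref{E:false}), a contradiction. Hence $H_K(o)\le\tau$, which is the required bound whenever $N/K$ is at least some absolute constant $M_0$.

Finally let $N/K<M_0$. If $N<M_0$, then $H_K(o)=O(1)$ by Theorem \ref{T:quad}. Otherwise $K'=\lfloor N/M_0\rfloor\le K$ satisfies $M_0\le N/K'\le2M_0$, so $H_K(o)\le H_{K'}(o)=O(1)$. Enlarging $\gamma$ covers both cases. $\Box$

\medskip
Combining Theorem \ref{T:main} with Proposition \ref{P:lower} gives the worst case values.

\begin{corollary}\label{C:sharp}
Consider the uniform walk on connected simple graphs with $N$ nodes, and let $N/K\to\infty$. The largest possible value of $H_K(o)$ is $(\frac4{27}+o(1))(N/K)^3$. If also $K\to\infty$, the same is true of $H_K$.
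\end{corollary}

\subsection{Quality of the greedy extension}
Let $S_1=\{o\}$, and obtain $S_{j+1}$ from $S_j$ by adding a node that makes $F$ smallest. This is the greedy extension of a singleton starter used in \cite{Hunt}.

\begin{corollary}\label{C:greedy}
For the uniform walk on any connected simple graph, and any starter $o$, $F(S_K)=O(N^4/K^3)$ for all $1\le K\le N$.
\end{corollary}
\textbf{Proof:} By Theorem \ref{T:main} there is a $\beta=O(N^4)$ such that, for every integer $r\ge1$, some set $A\ni o$ of at most $r$ nodes has $F(A)\le\beta/r^3$. Write $F_j=F(S_j)$, so that $F_j\le F_1\le\beta$. We may assume $F_K>0$. The function $F$ is nonincreasing and supermodular \cite{Borkar}, so the standard argument of \cite{NWF} gives
\[
F_j-F_{j+1}\ge\frac{F_j-\beta/r^3}{r}.
\]
Put $x_j=(2\beta/F_j)^{1/3}\ge1$ and take $r=\lceil x_j\rceil\le2x_j$. Then $F_{j+1}\le F_j(1-\frac1{2r})$, and hence $x_{j+1}\ge x_j(1+\frac1{6r})\ge x_j+\frac1{12}$. Thus $x_K\ge K/12$. $\Box$

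\medskip\noindent
\textbf{REMARK:} By Proposition \ref{P:lower}, no method of selection has a worst case of smaller order when $N/K$ is large.

\section{Conclusion}
We asked what time to consensus can be guaranteed by $K$ well placed stubborn agents, measured by the largest expected first hitting time. For the uniform walk with one prescribed agent, the answer is $(\frac4{27}+o(1))(N/K)^3$ as $N/K\to\infty$, and $K$ lollipops joined at a node are asymptotically the slowest network. For reversible walks the spanning tree bound improves by the sharp factor $K^2$. Both results come from Proposition \ref{P:cut}, which turns the failure of every small set into one cut with many slow cells.

Two questions are not settled here. First, when $K$ is bounded and no node is prescribed, our bounds place the worst case of $H_K$ asymptotically between $\frac4{27}N^3/(K+1)^3$ and $\frac4{27}N^3/K^3$. We expect the first value to be correct. Second, the fixed point argument does not give a polynomial time algorithm. The greedy extension attains the right order for $F$, but we do not know how to find efficiently a set that attains the sharp constant for $H$.

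\end{document}
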